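\document​class[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\PB}{\mathrm{Pr}_{\mathbf B}}
\newcommand{\EB}{\mathrm E_{\mathbf B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Additive group testing with a fixed number of defectives:\\ the optimal length up to a constant for error below one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive additive group testing with $n$ items, a uniformly random set of $d\ge2$ defectives and error probability $0<\gamma<1/2$, where $d$ and $\gamma$ are fixed. We determine the least number of tests, over all designs, up to an additive constant. It follows that, without lies, no design saves more than a bounded number of tests over the random design with groups of size $\lfloor n/2\rfloor$. A fixed number $L$ of lies adds a term of order $\log\log n$. Its coefficient is at least $L/H$ for every design and equals $2L/H$ for the random design, where $H$ is the entropy of ${\rm Bin}(d,1/2)$. For one lie we construct designs attaining the lower bound.
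\end{abstract}

\section{Introduction}

Suppose that some of $n$ items are defective and that the set $T$ of defective items is to be found by testing groups $X_1,\dots,X_N$ of items. The list of these groups is a {\it design} of length $N$. Our setting is as follows.
\begin{enumerate}
\item[(i)] $T$ is uniformly distributed on the collection $\mathcal P_n^d$ of all sets of $d$ items. The number $d\ge2$ is fixed and $n\to\infty$.
\item[(ii)] The design is non-adaptive and otherwise arbitrary.
\item[(iii)] The model is {\it additive}: test $t$ returns $|X_t\cap T|$.
\item[(iv)] At most $L$ results are wrong ({\it lies}), where $L\ge0$ is fixed.
\item[(v)] With probability at least $1-\gamma$, the set $T$ must be identifiable whichever lies are told. The number $\gamma$ is fixed.
\end{enumerate}

Noonan and Zhigljavsky \cite{NZ} bound the probability of identification for random designs whose groups have a prescribed size. For the additive model without lies they state the existence bound
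\begin{equation}\label{NZ}
\frac{d\log_2n-\log_2(d!\,\gamma)}{2d-\log_2\binom{2d}{d}}+o(1)
\end{equation}
for the length, and they explain that lies add a term of order $\log\log n$ to such bounds. They argue that an expansion is of little use unless it reaches the constant term. They also propose quasi-random designs, which outperform random ones in their simulations of the binary model. We ask how many tests any departure from randomness can save in the additive model, and we answer up to a constant.

Let $H$ be the entropy of ${\rm Bin}(d,1/2)$, let $V$ be the variance of its log-probability, and put $z_\gamma=\Phi^{-1}(1-\gamma)$. The optimal leading term $d\log n/H$, which is smaller than that of \eqref{NZ}, goes back to Malyutov \cite{Mal}; see also \cite{Dya}.

Finer results come from information theory, where a design is a common codebook for the adder channel with $d$ users. Effros, Kostina and Yavas \cite{EKY} show that random codebooks achieve $d\log n\ge NH-z_\gamma\sqrt{NV}-\frac12\log N-O(1)$. Converse bounds are harder, because discarding the sets that are not identified destroys the independence of the defectives. For two users, Ahlswede \cite{Ahl} bounded the term following $NH$ by $O(\sqrt N\log N)$, and Kosut \cite{Kos} by $O(\sqrt N)$. The exact coefficient of $\sqrt N$ has recently been found for two-user channels that include the adder channel \cite{WSR}, and at the corner points of the Gaussian channel \cite{Tan}.

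That coefficient is therefore not our contribution. We control what remains after it.
\begin{description}
\item[(a)] For $\gamma<1/2$, every design satisfies $d\log n+L\log N\le NH-z_\gamma\sqrt{NV}+O(1)$.
\item[(b)] The random design with groups of size $\lfloor n/2\rfloor$ has exactly this threshold, with $2L$ in place of $L$. Hence for $L=0$ and $\gamma<1/2$ it is optimal up to $O(1)$ tests.
\item[(c)] For $L=1$ the bound in (a) is attained by designs with columns in a coset of a shortened Hamming code. These save an unbounded number of tests over the random design.
\end{description}
We know of no earlier converse for this problem that identifies the term of order $\log N$, even for $d=2$.

Section~\ref{aux} fixes the notation and collects auxiliary results. The main new tool is Lemma~\ref{level}, which sharpens the level-$k$ inequality for subgaussian vectors. Section~\ref{lower} proves (a), and Section~\ref{upper} proves (b) and (c). Section~\ref{asym} restates the results as expansions of the number of tests. Three proofs are deferred to Appendix~A.

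\section{The additive model and auxiliary results}\label{aux}

\subsection{Problem statement}

The {\it column} of an item $a$ is the vector $x(a)\in\{-1,1\}^N$ with $x_t(a)=1$ exactly when $a\in X_t$. For a set $U$ of items put $y(U)=\sum_{a\in U}x(a)$. Then $y_t(T)=2|X_t\cap T|-d$ lies in $\mathcal Y=\{-d,-d+2,\dots,d\}$. We call $T$ {\it separated} if $y(T)$ is at Hamming distance more than $2L$ from $y(T')$ for every other $T'\in\mathcal P_n^d$. Requirement (v) says that $T$ is separated with probability at least $1-\gamma$.

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. Positive constants $C,c$ depend only on $d,L,\gamma$ and may change from line to line.

Let $\pi_j$ be the law of a sum of $j$ independent uniform signs and $H_j$ its entropy. Write $\pi=\pi_d$, so that $H=H_d$. The function $-\log\pi$ is even and strictly convex on $\mathcal Y$, and $V>0$. The difference $H_j-H_{j-1}$ is the mutual information between a sum of $j$ signs and one of its terms. It is positive, non-increasing in $j$, and smaller for $j=2$ than for $j=1$. Thus
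\begin{equation}\label{Hj}
H_{d-1}<H,\qquad H_j>jH/d\quad(1\le j<d).
\end{equation}

We use two classical facts \cite[Chapter V]{Pet}. Let $Z'$ be a sum of $N$ independent variables bounded by $C$, with variance at least $cN$. By the Berry--Esseen theorem, its distribution function is within $C/\sqrt N$ of the normal one with the same mean and variance. In particular, each unit interval has probability at most $C/\sqrt N$. By Esseen's smoothing inequality, for a sufficiently small constant $u_0>0$ and any random variable $Z$,
\begin{equation}\label{Es}
\sup_\tau|\Pr(Z>\tau)-\Pr(Z'>\tau)|\le\int_{|u|\le u_0}\bigl|\E e^{\ii uZ}-\E e^{\ii uZ'}\bigr|\frac{du}{|u|}+\frac C{\sqrt N}.
\end{equation}

For an event $E$ put $\ell(E)=-\log\Pr(E)$. Jensen's inequality gives
\begin{equation}\label{Jen}
\E[Z\mid E]\le\ell(E)+\log\E e^Z.
\end{equation}
A random vector $Z$ is {\it $\lambda$-subgaussian} if $\E e^{\langle v,Z\rangle}\le e^{\lambda\|v\|^2/2}$ for all $v$. If $P$ is its law and $\nu$ is any other law, the variational formula for the Kullback--Leibler divergence gives
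\begin{equation}\label{DV}
\|\text{mean of }\nu\|^2\le2\lambda\,\KL(\nu\|P).
\end{equation}

\subsection{Biased columns and subgaussian cells}

The first lemma is a quantitative form of the theorem of Shepp and Olkin \cite{SO} that bias lowers the entropy of a sum of signs. It is proved in Appendix~A.

\begin{lemma}\label{single}
There is $\kappa=\kappa(d)>0$ with the following property. Let $Y$ be a sum of $d$ independent signs with vector of means $m\in[-1,1]^d$. Then some function $g^m$ on $\mathcal Y$ satisfies
\[
\sum_ye^{-g^m(y)}=1,\qquad|g^m+\log\pi|\le C\|m\|,\qquad\E g^m(Y)\le H-2\kappa\|m\|^2.
\]
\end{lemma}

Half of this loss of entropy will pay for naming the cell of a column in the following partition. The construction is in the spirit of wringing \cite{Ahl,Kos}, density-restoring partitions \cite{GPW} and Eldan's decompositions \cite{Eld}.

\begin{lemma}\label{cells}
Let $\mu$ be the uniform law on a finite subset of $\mathbb R^N$, and let $m(B)$ denote the mean of a subset $B$. The set can be partitioned into cells $B$, with numbers $r(B)\ge0$, so that
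\[
-\log\mu(B)\le\kappa\|m(B)\|^2+r(B),\qquad\sum_{r(B)>\tau}\mu(B)\le e^{-\tau}\quad(\tau\ge0),
\]
and $\xi-m(B)$ is $C$-subgaussian when $\xi$ is uniform on $B$.
\end{lemma}

\pf If $R$ is the set of points not yet assigned, take as the next cell a non-empty $B\subseteq R$ maximizing $\kappa\|m(B)\|^2+\log\mu(B)$, and put $r(B)=-\log\mu(R)$. The first inequality follows by comparing $B$ with $R$. The second is immediate.

Let $B'$ be a proper subset of $B$ of relative size $\alpha>0$. Compare $B$ with $B'$ and with $B\setminus B'$, and average the two inequalities with weights $\alpha$ and $1-\alpha$. This gives
\[
\kappa\alpha\|m(B')-m(B)\|^2\le-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)\le\alpha\log(e/\alpha).
\]
For a unit vector $v$ and $\tau>0$, take $B'=\{x\in B:\langle v,x-m(B)\rangle\ge\tau\}$. We get $\alpha\le e^{1-\kappa\tau^2}$. A centred variable with such tails on both sides is $C$-subgaussian. \done

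\subsection{Moments of multilinear forms}

A {\it $k$-form} is a polynomial $f(x)=\sum_{|I|=k}f_Ix_I$, where $I\subseteq\{1,\dots,N\}$ and $x_I=\prod_{t\in I}x_t$. Put $\|f\|^2=\sum|f_I|^2$. Its derivatives $\partial_If$ satisfy
\begin{equation}\label{der}
\sum_{|I|=j}\|\partial_If\|^2=\binom kj\|f\|^2.
\end{equation}
Call a real or complex random vector $Z$ {\it $b$-tame} if $\E|f(Z)|^2\le k!\,b^{2k}\|f\|^2$ for all $k$ and all complex $k$-forms $f$. For real $Z$ it suffices to check real forms. Three rules will be needed.
\begin{itemize}
\item A constant vector $v$ is $\|v\|$-tame.
\item Multiplying the coordinates by constants of modulus at most $K$ replaces $b$ by $Kb$.
\item If $Z$ is $b$-tame and $\mathcal F$-measurable, and $Z'$ is $b'$-tame conditionally on $\mathcal F$, then $Z+Z'$ is $(b+b')$-tame.
\end{itemize}
For the last rule, write $f(Z+Z')=\sum_j\sum_{|I|=j}Z'_I\,\partial_If(Z)$. By \eqref{der}, the $j$th term has $L^2$ norm at most $\sqrt{k!}\,b^{k-j}b'^j\|f\|$.

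For a vector $W$ of signs, let $\KL(W\mid E)$ be the divergence of its law given $E$ from the uniform law. If the density of $W$ is at most $e^\Delta$, the usual level-$k$ inequality \cite[Section 9.5]{OD} bounds $(\E f(W))^2$ by a quantity of order $\Delta^k\|f\|^2$. For subgaussian vectors the exponent can be halved.

\begin{lemma}\label{level}
Let $W\in\{-1,1\}^N$ be $\lambda$-subgaussian and let $\Delta\ge4$. Let $G$ be an event such that $\KL(W\mid E)\le\Delta(1+\ell(E))$ for all $E\subseteq G$ of positive probability. Then, for every real $k$-form $f$,
\[
\E[1_Gf(W)^2]\le k!\,\bigl(C_\lambda\sqrt\Delta\bigr)^k\|f\|^2,
\]
where $C_\lambda$ depends only on $\lambda$.
\end{lemma}

\pf In this proof constants depend only on $\lambda$. Put $\rho=\Delta^{-1/2}$. Independently of everything else, place each coordinate in $J$ with probability $\rho$, in $J'$ with probability $1/2$, and otherwise in neither set. We first show that, for $E\subseteq G$,
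\begin{equation}\label{window}
\E_J\,\KL(W_J\mid E)\le10\lambda(1+\ell(E)).
\end{equation}

Work conditionally on $E$, and write $\ell=\ell(E)$. The divergence of a sign from the uniform law is at most its squared mean. The chain rule and Jensen's inequality therefore bound the left side of \eqref{window} by
\[
\E\sum_{t\in J}\bigl(\E[W_t\mid W_{J\setminus t}]\bigr)^2=2\rho\,\E\bigl\|\E[W_{J'}\mid W_J]\bigr\|^2.
\]
Apply \eqref{DV} with $P$ the law of $W_{J'}$ before conditioning on $E$. The last expression is then at most $4\lambda\rho\,(\E\,I(W_J;W_{J'})+\ell)$, where $I$ denotes mutual information.

This information is at most the mean divergence from uniformity of $W_J$ given $W_{J'}$. Given $J'$, each other coordinate lies in $J$ with probability $2\rho$. Shearer's entropy inequality thus gives
\[
\E\,I(W_J;W_{J'})\le2\rho\,\KL(W\mid E)\le2\rho\Delta(1+\ell),
\]
and \eqref{window} follows.

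Now let $k\ge1$ and $\|f\|=1$. Let $f_J$ consist of the terms of $f$ with $I\subseteq J$, so that $\E\|f_J\|^2=\rho^k$. Fix a sign vector $w$. Expanding in the variables $1_{t\in J}-\rho$ shows that $f_J(w)$ has mean $\rho^kf(w)$ and variance at most $\rho^{2k}v(w)$, where
\[
v(w)=\sum_{I\ne\emptyset}\rho^{-|I|}(\partial_If(w))^2.
\]
For $\tau\ge2e$, let $E_\tau$ be the part of $G$ on which $f(W)^2\ge16\max\{v(W),(\tau/\rho)^k\}$. Given $E_\tau$, the inequalities of Chebyshev and Markov show that
\[
|f_J(W)|\ge2(\rho\tau)^{k/2}\quad\text{and}\quad\|f_J\|\le2\rho^{k/2}
\]
hold together with probability at least $1/2$.

For a uniform sign vector, a non-zero $k$-form is at least $\tau^{k/2}$ times its norm in modulus with probability at most $e^{-k\tau/(2e)}$ \cite[Theorem 9.23]{OD}. The data-processing inequality and \eqref{window} give
\[
\frac{k\tau}{4e}-\log2\le10\lambda(1+\ell(E_\tau)),
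\]
so $\Pr(E_\tau)\le Ce^{-c\tau}$. Integrating over $\tau$, we obtain
\[
\E[1_Gf(W)^2]\le k!\,(C_1/\rho)^k+16\,\E[1_Gv(W)].
\]
Let $\alpha_k$ be the supremum of $\rho^k\E[1_Gf(W)^2]/k!$ over $k$-forms of norm one. Then $\alpha_0\le1$, and \eqref{der} gives $\alpha_k\le C_1^k+16\sum_{j=1}^k\alpha_{k-j}/j!$. By induction, $\alpha_k\le\max\{2C_1,40\}^k$. \done

\section{Derivation of a lower bound for an arbitrary design}\label{lower}

\begin{theorem}\label{main}
Let $d\ge2$, $L\ge0$ and $0<\gamma<1/2$. If a design of length $N\ge1$ separates $T$ with probability at least $1-\gamma$, then
\[
d\log n+L\log N\le NH-z_\gamma\sqrt{NV}+C.
\]
\end{theorem}

The proof occupies this section. Put $\Lambda=d\log n+L\log N$. Since $(1-\gamma)\binom nd\le(d+1)^N$, we may assume that $N$ is large. We may also assume that
\begin{equation}\label{assume}
\Lambda\ge NH-z_\gamma\sqrt{NV}.
\end{equation}

\subsection{Preparation of the design}

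Fix $\gamma'\in(\gamma,1/2)$. Let $e(U)$ be the number of separated sets contained in a set $U$ of items, and choose $U$ to maximize $e(U)-(1-\gamma')\binom{|U|}d$. The maximum is at least $(\gamma'-\gamma)\binom nd$. Hence $|U|\ge cn$ and $e(U)\ge(1-\gamma)\binom{|U|}d$.

By maximality, each item of $U$ lies in at least $(1-\gamma')\binom{|U|-1}{d-1}$ separated subsets of $U$. In particular the columns of these items are distinct, since a separated set containing one of two items with equal columns must contain both.

Apply Lemma~\ref{cells} to these columns and discard the cells with $r(B)>\log N$. This removes a fraction at most $1/N$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on the set $\Omega$ of remaining columns. Let $Y=\sum\xi_j$, and let $G$ be the event that $\xi_1,\dots,\xi_d$ are the columns of a separated set. For a constant $\delta>0$,
\begin{equation}\label{degree}
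\Pr(G)\ge1-\gamma-C/N,\qquad\Pr(G\mid\xi_1=x)\ge\tfrac12+\delta\quad(x\in\Omega).
\end{equation}

For a tuple $\mathbf B=(B_1,\dots,B_d)$ of cells, $\PB$ and $\EB$ refer to conditioning on $\xi_j\in B_j$ for all $j$. The $\xi_j$ remain independent. Put
\[
\eta_j=\xi_j-m(B_j),\qquad\sigma^2=\sum_j\|m(B_j)\|^2,\qquad r=\sum_jr(B_j).
\]
Then $r\le d\log N$, and the mean of $r$ over $\mathbf B$ is at most $2d$. Let $m_t\in[-1,1]^d$ collect the $t$th coordinates of the $d$ means, so that $\sum_t\|m_t\|^2=\sigma^2$. Define
\[
g_t=g^{m_t},\qquad S=\sum_tg_t(Y_t).
\]
Lemma~\ref{single} gives $\EB S\le NH-2\kappa\sigma^2$.

Any function $h$ of the signs $\xi_{1t},\dots,\xi_{dt}$ has a martingale decomposition
\begin{equation}\label{mart}
h=\EB h+\sum_jh^{(j)}\eta_{jt},
\end{equation}
where $h^{(j)}$ depends only on $\xi_{1t},\dots,\xi_{j-1,t}$ and $|h^{(j)}|\le\max|h|$. Let $Z=\sum_th_t$ be a sum of real functions of this kind, bounded by $C$. Integrating out $\eta_d,\dots,\eta_1$ in turn gives
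\begin{equation}\label{conc}
\EB e^{u(Z-\EB Z)}\le e^{Cu^2N}\qquad(u\in\mathbb R).
\end{equation}

\subsection{Counting the separated sets}

A vector $y$ is the result of at most one separated set, so
\begin{equation}\label{atom}
\PB(G,\,Y=y)\le\frac{d!}{\prod_j|B_j|}\le Cn^{-d}e^{\kappa\sigma^2+r}.
\end{equation}
Let $M(\tau)$ be the number of $y\in\mathcal Y^N$ with $\sum_tg_t(y_t)\le\tau$. Clearly $M(\tau)\le e^\tau$. The Hamming balls of radius $L$ about the results of separated sets are disjoint, and each has at least $cN^L$ points. Since the $g_t$ are bounded,
\begin{equation}\label{count}
\PB(G,\,S\le\tau)\le Ce^{\kappa\sigma^2+r-\Lambda}M(\tau+C).
\end{equation}

By \eqref{degree}, every cell belongs to a tuple with $\PB(G)>1/2$. For such a tuple take $\tau=NH-2\kappa\sigma^2+C\sqrt N$, with $C$ so large that \eqref{conc} gives $\PB(S>\tau)\le1/4$. Then \eqref{count} yields $\Lambda+\kappa\sigma^2\le NH+C\sqrt N$. Together with \eqref{assume}, this bounds the mean of every cell. Thus, for all tuples,
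\begin{equation}\label{small}
\sigma^2\le C\sqrt N,\qquad|\Lambda-NH|\le C\sqrt N,\qquad|B_j|\ge e^{NH/d-C\sqrt N}.
\end{equation}

Call a coordinate $t$ {\it central} if $\|m_t\|$ is below a small constant. We choose this constant less than $1/2$ and such that the second differences of $g_t$ are at least $c$. By \eqref{small}, all but $C\sqrt N$ coordinates are central.

It follows that $\sum_tg_t(y_t)$ has variance at least $cN$ under the product law $\prod_te^{-g_t(y_t)}$. Summing the Berry--Esseen bound over unit intervals, as in \cite[Lemma 47]{PPV}, gives $M(\tau)\le Ce^\tau/\sqrt N$. Hence
\begin{equation}\label{below}
\PB(G,\,S\le\Lambda-\kappa\sigma^2-r)\le C/\sqrt N.
\end{equation}
It remains to bound the upper tail of $S$ with comparable accuracy.

\subsection{From test results to columns}

\begin{lemma}\label{tame}
Under every $\PB$, each $\eta_j$ is $CN^{1/8}$-tame.
\end{lemma}

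\pf Fix $\mathbf B$ and put $\bar y=\EB Y$. Given the $\xi_j$, let $W_t$ be independent signs with means $(Y_t-\bar y_t)/(4d)$. The vector $W$ is $C$-subgaussian. Denote this rounding kernel by $K(w\mid y)$, and let $K^*$ be the same kernel with $\bar y=0$. The kernel $K^*$ sends $\pi^N$ to the uniform law.

Let $E\subseteq G$ and $\ell=-\log\PB(E)$. By data processing and \eqref{atom},
\[
\KL(W\mid E)\le\ell+C-d\log n+\kappa\sigma^2+r+\EB[S^*\mid E]+\EB[\Theta\mid E],
\]
where $S^*=-\log\pi^N(Y)$ and $\Theta=\log\bigl(K(W\mid Y)/K^*(W\mid Y)\bigr)$.

The mean of $-\log\pi(Y_t)$ is an even polynomial in $m_t$, so $\EB S^*\le NH+C\sigma^2$. Apply \eqref{Jen} to $(S^*-\EB S^*)/\sqrt N$ and use \eqref{conc}. This gives $\EB[S^*\mid E]\le NH+C\sqrt N(1+\ell)$. Also $\EB e^\Theta\le\prod_t(1+C\bar y_t^2)\le e^{C\sigma^2}$, so $\EB[\Theta\mid E]\le\ell+C\sigma^2$.

In view of \eqref{small}, Lemma~\ref{level} applies with $\Delta=C\sqrt N$. For a $k$-form $f$, the mean of $f(W)$ given the $\xi_j$ is $(4d)^{-k}f(Y-\bar y)$. Jensen's inequality gives
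\begin{equation}\label{output}
\EB\bigl[1_Gf(\eta_1+\dots+\eta_d)^2\bigr]\le k!\,b_0^{2k}\|f\|^2,\qquad b_0=CN^{1/8}.
\end{equation}

We now pass from the sum to its terms. Let $\beta_k$ be the least number such that $\EB f(\eta_1)^2\le k!\,\beta_k^2\|f\|^2$ for all tuples and all real $k$-forms. Thus $\beta_0=1$.

Let $k\ge1$ and $\|f\|=1$. The polynomial $f(\eta_1+\dots+\eta_d)$ equals $\sum_jf(\eta_j)$ plus mixed terms of degrees $(k_1,\dots,k_d)$, where $\sum k_j=k$ and all $k_j<k$. The coefficients of such a term have squared norm $k!/\prod k_j!$. By independence, its $L^2$ norm is at most $\sqrt{k!}\prod\beta_{k_j}$. So, for every tuple,
\begin{equation}\label{omega}
\EB\Bigl[1_G\Bigl(\sum_jf(\eta_j)\Bigr)^2\Bigr]\le\omega^2,\qquad\omega=\sqrt{k!}\,\Bigl(b_0^k+\sum_{\rm mixed}\prod_j\beta_{k_j}\Bigr).
\end{equation}

For $x$ in a cell $B$ put $h(x)=f(x-m(B))$, and regard $h$ as a random variable on $\Omega$. By \eqref{degree}, for any $x,x'\in\Omega$, both $(x,\xi_2,\dots,\xi_d)$ and $(x',\xi_2,\dots,\xi_d)$ lie in $G$ with probability at least $2\delta$. The sums of $h$ over these two tuples differ by $h(x)-h(x')$. Averaging over $x,x'$ and using \eqref{omega}, we get ${\rm Var}\,h\le\omega^2/\delta$.

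Next, $d\,|\E h|\sqrt{\Pr(G)}\le\omega+\sqrt{d\,{\rm Var}\,h}$, so $\E h^2\le C\omega^2$. Finally, for each cell $B$,
\[
\tfrac12\E[h(\xi_1)^2\mid\xi_1\in B]\le\E[1_Gh(\xi_1)^2\mid\xi_1\in B]\le2\omega^2+2d^2\,\E h^2.
\]
We have shown that, with $C_0$ independent of $k$,
\[
\beta_k\le C_0\Bigl(b_0^k+\sum_{\rm mixed}\prod_j\beta_{k_j}\Bigr).
\]

Choose $\eps\in(0,1)$ with $9^dC_0\eps\le1/2$, and then $A$ with $C_0k^2\le\eps A^k/2$ for all $k\ge1$. We claim that $\beta_k\le\eps(Ab_0)^k/k^2$ for $k\ge1$. Assume this for smaller degrees. Every mixed term has at least two positive $k_j$, and $\sum_{0<j<k}j^{-2}(k-j)^{-2}\le8/k^2$. The mixed sum is therefore at most $9^d\eps^2(Ab_0)^k/k^2$, and the claim follows. \done

\subsection{Normal approximation}

Fix $\mathbf B$. Let $S_j$ be obtained from $S$ by replacing $\xi_{j+1},\dots,\xi_d$ with new vectors whose coordinates are all independent signs with the same means. Thus $S_d=S$, and $S_0$ is a sum of independent variables. For $1\le j\le d$ put
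\[
\varphi_j(u)=\EB[e^{\ii uS_j}\mid\xi_1,\dots,\xi_{j-1}],\qquad\psi_j(u)=\EB[e^{\ii uS_{j-1}}\mid\xi_1,\dots,\xi_{j-1}].
\]

Given $\xi_1,\dots,\xi_{j-1}$, the variable $S_{j-1}$ is a sum of $N$ independent bounded terms. If $j<d$, each central term has variance at least $c$, because $g_t$ is strictly convex and its argument takes at least three values.

For $j=d$, write
\[
Y'=\xi_1+\dots+\xi_{d-1},\qquad A_t(y')=\tfrac12\bigl(g_t(y'+1)-g_t(y'-1)\bigr).
\]
For central $t$, the $d$ values of $A_t$ are at least $c$ apart. The conditional variance of the $t$th term is at least $\frac34A_t(Y'_t)^2$, which has mean at least $c$. By \eqref{conc}, the total conditional variance is at least $cN$ on an event $F_0$ of probability at least $1-e^{-cN}$. Consequently, for small $u_0$,
\begin{equation}\label{psi}
|\psi_j(u)|\le e^{-cu^2N}\qquad(|u|\le u_0).
\end{equation}
This holds always if $j<d$, and on $F_0$ if $j=d$.

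Let $F$ be the event that $\xi_1,\dots,\xi_{d-1}$ are the columns of $d-1$ distinct items which lie together in at least $d$ separated sets. Unconditionally, $\Pr(G\setminus F)\le d/|\Omega|$.

The next two lemmas are proved in Appendix~A. The first rests on Lemma~\ref{tame}. The second adapts an argument of Rao and Yehudayoff \cite{RY}.

\begin{lemma}\label{low}
If $|u|\le N^{-1/2}\log N$, then $\EB|\varphi_j(u)/\psi_j(u)-1|\le C(1+\sigma)u^2\sqrt N$ for all $j$.
\end{lemma}

\begin{lemma}\label{high}
If $u_0$ is small enough and $|u|\le u_0$, then $\EB[1_F|\varphi_d(u)|]\le Ce^{-cu^2N}$.
\end{lemma}

\noindent{\bf End of the proof of Theorem~\ref{main}.}
On $F\cap F_0$, apply \eqref{Es} to $S_d$ and $S_{d-1}$ conditionally on $\xi_1,\dots,\xi_{d-1}$, and then take expectations. By \eqref{psi} and Lemma~\ref{low}, the range $|u|\le N^{-1/2}\log N$ contributes at most
\[
C(1+\sigma)\sqrt N\int|u|e^{-cu^2N}du\le C(1+\sigma)/\sqrt N.
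\]
By \eqref{psi} and Lemma~\ref{high}, the remaining range contributes $o(N^{-1/2})$.

Next apply \eqref{Es} to $S_{d-1}$ and $S_0$. On the first range their characteristic functions differ by at most $\sum_{j<d}\EB|\varphi_j-\psi_j|$. On the second range their moduli are at most $\EB|\psi_d|$ and $|\psi_1|$. The same bound results. Hence, for every $\tau$,
\[
\PB(F,\,S>\tau)\le\PB(S_0>\tau)+C(1+\sigma)/\sqrt N.
\]

The mean of $S_0$ is at most $NH-2\kappa\sigma^2$, and its variance is $NV+O(\sum_t\|m_t\|)=NV+O(\sigma\sqrt N)$. Take $\tau=\Lambda-\kappa\sigma^2-r$ and put $z=(NH-\Lambda)/\sqrt{NV}$. The Berry--Esseen theorem and \eqref{below} give
\[
\PB(G\cap F)\le\Phi\Bigl(z+\frac{r-\kappa\sigma^2}{\sqrt{NV}}\Bigr)+\frac{C(1+\sigma)}{\sqrt N}
\le\Phi(z)+\frac{C(1+r+\sigma)-c\sigma^2}{\sqrt N}.
\]
The second step uses that $z$ and $\sigma^2/\sqrt N$ are bounded, by \eqref{small}.

The quantity $C\sigma-c\sigma^2$ is bounded above. Averaging over $\mathbf B$ and using \eqref{degree}, we get $1-\gamma\le\Phi(z)+C/\sqrt N$. Thus $z\ge z_\gamma-C/\sqrt N$, which is the theorem. \done

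\section{Random designs and an improvement for one lie}\label{upper}

Throughout this section $d\ge2$ and $L$ are fixed, $n\to\infty$ and $N\sim d\log n/H$.

\subsection{Random constant-weight designs}

\begin{theorem}\label{rand}
Let the groups be independent and uniform among the sets of $\lfloor n/2\rfloor$ items. Then $T$ is separated with probability
\[
\Phi\Bigl(\frac{NH-d\log n-2L\log N}{\sqrt{NV}}\Bigr)+O(N^{-1/2}).
\]
\end{theorem}

\pf We use the usual first and second moment arguments. The joint law of any $3d$ columns is within a factor $(1+O(1/n))^N=1+O(e^{-cN})$ of the uniform law.

By \eqref{Hj}, there is $\eps>0$ with $H_j-2\eps>jH/d$ for $1\le j<d$. Call a $d$-set {\it regular} if each of its subsets $U$ of size $j$, $1\le j<d$, has $\pi_j^N(y(U))\le e^{-N(H_j-\eps)}$. A given set is regular with probability $1-O(e^{-cN})$.

Condition on the columns of a regular set. Consider the other $d$-sets that meet it and whose results are within distance $4L$ of its result. Their expected number is at most
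\begin{equation}\label{overlap}
C\sum_{j=1}^{d-1}n^jN^{4L}e^{-N(H_j-\eps)}=O(e^{-cN}).
\end{equation}
Put $R=-\log\pi^N(y(T))$ and $\Lambda'=d\log n+2L\log N$, and condition on the columns of $T$. The expected number of sets disjoint from $T$ with results within distance $2L$ of $y(T)$ is at most $Ce^{\Lambda'-R}$. So a regular $T$ fails to be separated with probability at most $Ce^{\Lambda'-R}+O(e^{-cN})$.

Let $Z$ count the regular sets among these disjoint sets. Consider the vectors $y$ such that $d$ uniform columns with sum $y$ are regular with probability less than $1/2$. By Markov's inequality they have $\pi^N$-measure $O(e^{-cN})$, and so does their $2L$-neighbourhood. If $y(T)$ is outside this neighbourhood, then $\E Z\ge ce^{\Lambda'-R}$.

By \eqref{overlap} and the near-independence of disjoint sets, ${\rm Var}\,Z\le2\E Z+O(e^{-cN})(\E Z)^2$. So in this case $T$ is separated with probability at most $Ce^{R-\Lambda'}+O(e^{-cN})$.

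The probability of separation thus differs from $\Pr(R>\Lambda')$ by at most $C\,\E e^{-|R-\Lambda'|}+O(e^{-cN})$. The Berry--Esseen theorem bounds this by $O(N^{-1/2})$ and also evaluates $\Pr(R>\Lambda')$. \done

\subsection{Designs with columns in a coset}

\begin{theorem}\label{coset}
For $L=1$ there is a design that separates $T$ with probability at least
\[
\Phi\Bigl(\frac{NH-d\log n-\log N}{\sqrt{NV}}\Bigr)-O(N^{-1/2}).
\]
\end{theorem}

\pf Fix a prime $q>d$. Let $k$ be least with $q^{k-1}\ge N$, and put $Q=q^k=O(N)$. Choose distinct vectors $h_1,\dots,h_N\in\mathbb F_q^k$ with first coordinate $1$, such that each $v\ne0$ has $\langle v,h_t\rangle\ne0$ for at least $N/2$ values of $t$. A random choice works, by Hoeffding's inequality and the union bound.

Put ${\rm syn}(x)=\sum_tx_th_t$. Draw $s_0$ uniformly from $\mathbb F_q^k$. Then draw all columns independently and uniformly from the sign vectors with ${\rm syn}(x)=s_0$. Every result has syndrome $ds_0$. The $h_t$ are pairwise linearly independent, and the elements of $\mathcal Y$ are distinct modulo $q$. So distinct results are at distance at least $3$, and we only need to exclude equal results.

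By Fourier inversion, a uniform sign vector has each syndrome with probability $(1+O(e^{-cN}))/Q$.

Call $y$ {\it generic} if each $v\ne0$ has at least $N/8$ coordinates with $\langle v,h_t\rangle\ne0$ and $|y_t|<d$. The other vectors have $\pi^N$-measure $O(e^{-cN})$. For uniform sign vectors $x_1,\dots,x_d$ conditioned to have a generic sum $y$, the probability that their syndromes agree is
\[
Q^{1-d}\sum_{v_1+\dots+v_d=0}\ \prod_t\E\Bigl[\chi\Bigl(\sum_j\langle v_j,h_t\rangle x_{jt}\Bigr)\Bigm|y_t\Bigr]=Q^{1-d}\bigl(1+O(e^{-cN})\bigr),
\]
where $\chi$ is a non-trivial additive character. Indeed, since $q>d$, a non-zero tuple has $v_i\ne v_j$ for some $i,j$. At $N/8$ or more coordinates, exchanging unequal signs $x_{it},x_{jt}$ changes the character. Each of these factors has modulus at most $1-c$.

It follows that the law of $y(T)$ is within $O(e^{-cN})$ of $\pi^N$ in total variation. It also follows that, given the columns of $T$ with generic $y(T)$, a fixed disjoint set has the same result with probability at most $2Q\,\pi^N(y(T))$.

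For each $s_0$, the law of up to $d$ columns has density at most $2Q^d$ with respect to the uniform law. Irregular $T$ and sets meeting $T$ therefore still contribute $O(e^{-cN})$. With $R$ as before, the probability of failure is at most
\[
\E\min\{1,Cn^dNe^{-R}\}+O(e^{-cN}).
\]
The Berry--Esseen theorem gives the stated bound on average, and hence for some design. \done

\section{Asymptotic results}\label{asym}

Let $N^{\rm opt}_{\gamma,L}(n)$ be the least length of a design that separates $T$ with probability at least $1-\gamma$. Let $N^{\rm rand}_{\gamma,L}(n)$ be the least length at which the random design of Theorem~\ref{rand} does so. Put
\[
N^0_\gamma(n)=\frac{d\log n}H+z_\gamma\sqrt{\frac{dV\log n}{H^3}}.
\]

\begin{theorem}\label{final}
Fix $d\ge2$, $L\ge0$ and $0<\gamma<1/2$. As $n\to\infty$,
\begin{align*}
N^{\rm rand}_{\gamma,L}(n)&=N^0_\gamma(n)+\frac{2L}H\log\log n+O(1),\\
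N^{\rm opt}_{\gamma,L}(n)&\ge N^0_\gamma(n)+\frac LH\log\log n-O(1).
\end{align*}
For $L=0$ and $L=1$ the lower bound is attained up to $O(1)$.
\end{theorem}

\pf For fixed $j$, the solution of $NH-z_\gamma\sqrt{NV}-j\log N=d\log n+O(1)$ is $N=N^0_\gamma(n)+(j/H)\log\log n+O(1)$. Theorem~\ref{main} therefore gives the lower bound. Near the corresponding solutions, each extra test raises the main terms of Theorems~\ref{rand} and~\ref{coset} by at least $c/\sqrt N$. A bounded number of tests thus absorbs their error terms. Since adding tests never destroys separation, the remaining statements follow. \done

Table~\ref{tab} compares the coefficients with that of \eqref{NZ}.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$d$&$\log_2n$ in \eqref{NZ}&$\log_2n$&$z_\gamma\sqrt{\log_2n}$&$\log_2\log_2n$ (one lie)\\
\hline
2&1.413&1.333&0.385&0.667\\
3&1.788&1.656&0.488&0.552\\
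4&2.138&1.970&0.547&0.492\\
\hline
\end{tabular}
\caption{The leading coefficient of \eqref{NZ}, followed by the coefficients of the optimal length for $\gamma<1/2$.}\label{tab}
\end{table}

We have not determined or estimated the bounded term, so the theorem does not exclude useful savings at moderate $n$. The condition $\gamma<1/2$ is needed in the proof of Lemma~\ref{tame}, where any two items must have many common completions to separated sets. We do not know whether it can be removed. For $L\ge2$ a factor of two remains between the bounds on the coefficient of $\log\log n$. The proof uses the additivity of the results and does not apply to the binary model.

\section*{Appendix A: Proofs}

\subsubsection*{Proof of Lemma~\ref{single}}

Let $\nu$ be the law of $Y$. We first show that its entropy is at most $H-c\|m\|^2$. Put $p_j=(1+m_j)/2$, let $\bar p$ be the mean of the $p_j$, and let $h(p)$ be the entropy of ${\rm Bin}(d,p)$. The second differences of $-\log\binom dj$ are
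\[
\delta_j=\log\frac{j+2}{j+1}+\log\frac{d-j}{d-j-1},\qquad\frac2d\le\delta_j\le\frac1{j+1}+\frac1{d-1-j}\quad(0\le j\le d-2).
\]

Among sums of $d$ independent Bernoulli variables with a given mean, the binomial law maximizes the expectation of every convex function \cite[Theorem 3]{Hoe}. Apply this to $-\log\Pr({\rm Bin}(d,\bar p)=j)-j^2/d$. Since entropy is at most cross-entropy, the entropy of $\nu$ is at most
\[
h(\bar p)-\frac1d\sum_j(p_j-\bar p)^2.
\]
The cases $\bar p\in\{0,1\}$ are trivial. With $J\sim{\rm Bin}(d-2,p)$,
\[
h''(p)=-\frac d{p(1-p)}+d(d-1)\E\delta_J\le-d\Bigl(\frac{(1-p)^{d-1}}p+\frac{p^{d-1}}{1-p}\Bigr)\le-c.
\]
By symmetry, $h(\bar p)\le H-c(\bar p-\frac12)^2$. This proves the entropy bound.

Now take $e^{-g^m}=(1-\eps)\nu+\eps\pi$. Since $|\nu-\pi|\le C\|m\|$, the divergence of $\nu$ from this law is at most $\eps\sum(\nu-\pi)^2/\pi\le C\eps\|m\|^2$. A small fixed $\eps$ gives all three properties. \done

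\subsubsection*{Proof of Lemma~\ref{low}}

Average $e^{\ii ug_t}$ over the signs with indices larger than $j$. The result can be written as $c_t(1+\zeta_t\eta_{jt})$, where $c_t$ and $\zeta_t$ depend on $\xi_{1t},\dots,\xi_{j-1,t}$. Then $\psi_j=\prod_tc_t$ and
\[
\varphi_j/\psi_j=\E_{\eta_j}\prod_t(1+\zeta_t\eta_{jt})=1+\sum_{k\ge2}f_k(\zeta).
\]
Here $f_k$ is the $k$-form with coefficients $\EB(\eta_j)_I$. The linear term vanishes because $\eta_j$ is centred. Since $\|f_k\|^2=\EB f_k(\eta_j)$, Lemma~\ref{tame} gives $\|f_k\|\le\sqrt{k!}\,b^k$ with $b=CN^{1/8}$.

In the notation of \eqref{mart}, $\zeta_t=\ii u\,g_t^{(j)}+O(u^2)$. If $m_t=0$, then $\EB g_t^{(j)}=0$ because $\pi$ is even. In general $|\EB g_t^{(j)}|\le C\|m_t\|$. Hence
\[
|\zeta_t|\le C|u|,\qquad\|\EB\zeta\|\le C|u|(\sigma+\log N).
\]
Decompose each $\zeta_t$ by \eqref{mart} and use the three rules for tame vectors. We find that $\zeta$ is $b'$-tame with $b'=C|u|(N^{1/8}+\sigma)$. Thus $\EB|f_k(\zeta)|\le k!\,(bb')^k$.

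By \eqref{small}, $bb'\le CN^{-1/8}\log N$. With $K=\lceil\log^3N\rceil$,
\[
\sum_{k=2}^K\EB|f_k(\zeta)|\le C(bb')^2\le Cu^2\bigl(\sqrt N+N^{1/4}\sigma^2\bigr)\le C(1+\sigma)u^2\sqrt N.
\]

For the remaining degrees use $|1+w|\le\exp({\rm Re}\,w+|w|^2/2)$. Since $\eta_j$ is subgaussian, for complex $\theta$ we have
\[
\Bigl|\sum_k\theta^kf_k(\zeta)\Bigr|\le\E_{\eta_j}\prod_t|1+\theta\zeta_t\eta_{jt}|\le e^{C|\theta|^2u^2N}.
\]
For $u\ne0$, apply Cauchy's estimate on the circle of radius $R=2\log N/(|u|\sqrt N)\ge2$. For large $N$ it gives
\[
\sum_{k>K}|f_k(\zeta)|\le R^{-2}\,2^{3-K}e^{C\log^2N}\le u^2.
\]
Adding the two bounds proves the lemma. \done

\subsubsection*{Proof of Lemma~\ref{high}}

Assume $u\ne0$. Put $\theta_t=uA_t(Y'_t)$ and let $x$ be uniform on $B_d$. Then $|\varphi_d(u)|=|\E_xe^{\ii\langle\theta,x\rangle}|$.

For complex numbers $w_\pm$ at an angle $2\vartheta$, and weights $p_\pm\ge0$ with sum one,
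\[
|p_+w_++p_-w_-|^2\le\bigl(p_+|w_+|^2+p_-|w_-|^2\bigr)\bigl(1-p_+p_-\sin^2\vartheta\bigr).
\]
Indeed, the left side equals the first factor minus $p_+p_-|w_+-w_-|^2$, and $|w_+-w_-|\ge(|w_+|+|w_-|)|\sin\vartheta|$. Revealing $x_1,\dots,x_N$ in turn and applying this inequality at each step gives
\begin{equation*}
|\varphi_d(u)|^2\le\E_x\prod_t\bigl(1-v_t\sin^2(\theta_t+\phi_t)\bigr).\tag{A.1}
\end{equation*}
Here $v_t$ is the product of the two conditional probabilities for $x_t$ given $x_1,\dots,x_{t-1}$. The phase $\phi_t$ depends only on $x_1,\dots,x_{t-1}$ and $\theta_{t+1},\dots,\theta_N$.

Put $\beta=H/d$ and $\eps=(H-H_{d-1})/8$. By \eqref{Hj}, $0<\eps<\beta/8$. Fix a small $\alpha>0$ with $\sum_{j\le4\alpha N}\binom Nj\le e^{\eps N}$. Call $t$ {\it free} for $x$ if $v_t\ge\alpha$.

{\it Most columns have many free coordinates.} At a coordinate that is not free, the less likely sign has probability at most $2\alpha$. With probability $1-O(e^{-cN})$, such signs occur at most $4\alpha N$ times. A column is determined by the positions of these signs and by its sequence of signs at free coordinates.

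Put $k_0=(\beta-3\eps)N/\log2$. At most $2^{k_0}e^{\eps N}=e^{(\beta-2\eps)N}$ such columns have fewer than $k_0$ free coordinates. By the bound on $|B_d|$ in \eqref{small}, $x$ has at least $k_0$ free coordinates with probability $1-O(e^{-cN})$.

{\it Few vectors $Y'$ match the phases.} Fix such an $x$. If $t$ is central and $u_0$ is small, at most one value of $Y'_t$ gives $|\sin(\theta_t+\phi_t)|<c|u|$. Call $Y'$ {\it bad} if this inequality holds at all but at most $4\alpha N$ of the free central coordinates. If $Y'$ is not bad, the product in (A.1) is at most $e^{-cu^2N}$.

Suppose first that $Y'$ has law $\pi_{d-1}^N$, and reveal it from the last coordinate to the first. Each $\phi_t$ is known before $Y'_t$ is revealed, and every atom of $\pi_{d-1}$ is at most $1/2$. So the bad vectors have measure at most
\[
e^{\eps N}2^{-k_0+C\sqrt N}\le e^{-(\beta-5\eps)N}.
\]

{\it Change of measure.} On $F$, the vector $Y'$ determines the set $U$ of the first $d-1$ items. Indeed, suppose that another $(d-1)$-set $U'$ had the same sum. One of the at least $d$ items that complete $U$ to a separated set lies outside $U'$. Adding it to both sets would give equal results, a contradiction. By \eqref{small},
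\[
\PB(F,\,Y'=y')\le e^{-((d-1)\beta-\eps)N}.
\]
By \eqref{conc} and \eqref{small}, $\pi_{d-1}^N(Y')\ge e^{-(H_{d-1}+\eps)N}$ with probability $1-O(e^{-cN})$. Therefore
\[
\PB(F,\,Y'\text{ is bad})\le e^{(H_{d-1}-d\beta+7\eps)N}+O(e^{-cN})=O(e^{-cN}).
\]
Taking expectations in (A.1) gives $\EB[1_F|\varphi_d(u)|^2]\le e^{-cu^2N}+O(e^{-cN})$. The lemma follows by the Cauchy--Schwarz inequality. \done

\begin{thebibliography}{99}
\bibitem{Ahl} R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. {\it J. Combin. Inform. System Sci.} 7, 1982.
\bibitem{Dya} A. G. D'yachkov. Lectures on designing screening experiments. arXiv:1401.7505.
\bibitem{EKY} M. Effros, V. Kostina and R. C. Yavas. Random access channel coding in the finite blocklength regime. arXiv:1801.09018.
\bibitem{Eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\it Probab. Theory Related Fields} 176, 2020.
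\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. {\it Proc. FOCS}, 2017.
\bibitem{Hoe} W. Hoeffding. On the distribution of the number of successes in independent trials. {\it Ann. Math. Statist.} 27, 1956.
\bibitem{Kos} O. Kosut. A second-order converse bound for the multiple-access channel via wringing dependence. arXiv:2007.15664.
\bibitem{Mal} M. B. Malyutov. The separating property of random matrices. {\it Math. Notes} 23, 1978.
\bibitem{NZ} J. Noonan and A. Zhigljavsky. Random and quasi-random designs in group testing. arXiv:2101.06130.
\bibitem{OD} R. O'Donnell. {\it Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pet} V. V. Petrov. {\it Sums of Independent Random Variables}. Springer, 1975.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. {\it IEEE Trans. Inform. Theory} 56, 2010.
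\bibitem{RY} A. Rao and A. Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510.
\bibitem{WSR} Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels. arXiv:2612.18352.
\bibitem{SO} L. A. Shepp and I. Olkin. Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution. In {\it Contributions to Probability}. Academic Press, 1981.
\bibitem{Tan} V. Y. F. Tan. Second-order asymptotics for the Gaussian multiple-access channel at corner points. arXiv:2608.18231.
\end{thebibliography}

\end{document}
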